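\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}

\title{A short proof of a corrected ratio criterion for stability of\\ discrete-time switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns a criterion of Kundu and Chatterjee for global asymptotic stability of discrete-time switched linear systems. The criterion bounds an asymptotic ratio of weighted transition and activation counts. Firstly, we give a short proof of it for every switching signal that is not eventually confined to marginally stable subsystems, without the original hypothesis on switching frequency. Secondly, we show that this exception is necessary. The printed statement, which omits it, is false, and for each excluded signal convergence fails in some family with the same Lyapunov data. Thirdly, for families with no marginally stable subsystem, we obtain the original statement in full, with exponential convergence.
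\end{abstract}

\section{Introduction}\label{s:intro}

In a \emph{switched system} the state evolves under one of finitely many subsystems at a time, and a \emph{switching signal} prescribes which one. A basic problem is to describe signals that make the resulting dynamics stable; see \cite{Liberzon,LinAntsaklis} for background.

The classical conditions limit the number of switches through an average dwell time \cite{HespanhaMorse}. If some subsystems are unstable, the time spent in them is limited as well \cite{Zhai}. Kundu and Chatterjee replaced such pointwise bounds by asymptotic ones, first in continuous time \cite{KCcont} and then in discrete time \cite{KC}. The main theorem of the latter article, \cite[Theorem 1]{KC}, asserts global asymptotic stability under two hypotheses. The switching frequency must stay away from zero, and the ratio of accumulated growth to accumulated decay must have upper limit less than one.

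That theorem is restated, with only asymptotically stable and unstable subsystems listed, in \cite[Theorem 4]{KBC}. In continuous time, \cite[Theorem 5]{KCunify} gives a general condition normalized by elapsed time, and \cite[Remark 3]{KCunify} observes that the frequency hypothesis can be dropped. A discrete-time unifying framework appears in \cite{NayakKundu}. Normalization by time presupposes a linear rate of decrease of the logarithmic bound on the state, which the ratio condition does not in general provide.

Our contributions are the following:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item We derive one explicit bound on the state from the ratio condition alone, using a single induction and an elementary inequality. The bound gives:
\begin{itemize}[label=$\triangleright$,leftmargin=*]
\item Lyapunov stability in all cases;
\item global asymptotic stability, unless the signal is eventually confined to marginally stable subsystems;
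\item exponential stability, if the family has no marginally stable subsystem.
\end{itemize}
\item We show that \cite[Theorem 1]{KC} is false as printed. The signals just excluded are exactly those for which the hypotheses do not force convergence.
\item We include a brief derivation of the accompanying construction of periodic stabilizing signals, \cite[Theorem 2]{KC}.
\end{itemize}

Section~\ref{s:prelim} fixes the setting and \S\ref{s:main} states the results. Examples, including the counterexample, occupy \S\ref{s:ex}, and \S\ref{s:concl} concludes. All proofs are collected in \S\ref{s:proofs}. They use no result from the works cited above.

\medskip\noindent\textbf{Notation.} We write $\N_0=\{0,1,2,\dots\}$, and $m:n$ for the set of integers from $m$ to $n$. The Euclidean norm is $\norm{\cdot}$, and $\#S$ is the number of elements of a finite set $S$.

\section{Preliminaries}\label{s:prelim}

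Let $\P$ be a finite set and let $A_i\in\R^{d\times d}$, $i\in\P$, be invertible matrices. A signal $\sigma:\N_0\to\P$ generates the switched system
\begin{equation}\label{e:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N_0.
\end{equation}
The permitted transitions form a set $E(\P)\subset\P\times\P$, which we view as the edge set of a directed graph $G$ on $\P$. Self-loops are allowed. Every signal is assumed to satisfy $(\sigma(t),\sigma(t+1))\in E(\P)$ for all $t$.

\begin{definition}
For a fixed $\sigma$, the system \eqref{e:sys} is \emph{globally asymptotically stable} (GAS) if its origin is Lyapunov stable and all its solutions tend to $0$.
\end{definition}

\subsection{Properties of the family}

The criterion is formulated in terms of given \emph{Lyapunov data}. These are functions $V_i(\xi)=\xi^\top P_i\xi$, with $P_i$ symmetric and positive definite, and positive numbers $\lambda_i$, $\mu_{ij}$, such that for all $\xi\in\R^d$
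\begin{align}
V_i(A_i\xi)&\le\lambda_iV_i(\xi), && i\in\P,\label{e:lambda}\\
V_j(\xi)&\le\mu_{ij}V_i(\xi), && (i,j)\in E(\P).\label{e:mu}
\end{align}
We write $\P_{AS}$, $\P_{MS}$ and $\P_U$ for the sets of asymptotically stable, marginally stable and unstable subsystems. As in \cite{KC}, the data are chosen with $\lambda_i<1$, $\lambda_i=1$ and $\lambda_i>1$ on these sets, respectively. The numbers $\mu_{ij}$ may be smaller than one.

Let $\underline\alpha$ and $\overline\alpha$ be the least and the greatest of all the eigenvalues of the $P_i$, and put $b=\overline\alpha/\underline\alpha$. Then
\begin{equation}\label{e:sandwich}
\underline\alpha\norm{\xi}^2\le V_i(\xi)\le\overline\alpha\norm{\xi}^2,\qquad i\in\P,\ \xi\in\R^d.
\end{equation}

\subsection{Properties of the switching signal}

The transition and activation counts up to and including time $t$ are
\[
\rho_{k\ell}(t)=\#\{s\in1:t\mid\sigma(s-1)=k,\ \sigma(s)=\ell\},\qquad
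\kappa_j(t)=\#\{s\in0:t\mid\sigma(s)=j\}.
\]
Leaving self-loops uncounted amounts to the permissible choice $\mu_{jj}=1$. The switching frequency is $\nu(t)=\frac1t\sum_{k\ne\ell}\rho_{k\ell}(t)$, and a \emph{holding interval} is a maximal interval of times on which $\sigma$ is constant. Put
\begin{equation}\label{e:ND}
N(t)=\sum_{(k,\ell)\in E(\P)}(\ln\mu_{k\ell})\rho_{k\ell}(t)+\sum_{j\in\P_U}\abs{\ln\lambda_j}\kappa_j(t),
\qquad
D(t)=\sum_{j\in\P_{AS}}\abs{\ln\lambda_j}\kappa_j(t).
\end{equation}
The \emph{ratio condition} is
\begin{equation}\label{e:ratio}
\limsup_{t\to+\infty}\frac{N(t)}{D(t)}<1,
\end{equation}
where it is understood that $D(t)>0$ for large $t$. In this notation, \cite[Theorem 1]{KC} states that \eqref{e:ratio} and $\liminf_{t\to+\infty}\nu(t)>0$ together imply GAS.

\begin{definition}
A signal $\sigma$ is \emph{eventually marginal} if $\sigma(t)\in\P_{MS}$ for all large $t$.
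\end{definition}

\section{Main Results}\label{s:main}

The first result is the corrected criterion. Its proof is in \S\ref{ss:thmproofs}.

\begin{theorem}\label{t:main}
Let the family have Lyapunov data as in \S\ref{s:prelim}, and let $\sigma$ satisfy \eqref{e:ratio}. Then there are $C,\gamma>0$, depending on $\sigma$ but not on $x(0)$, such that
\begin{equation}\label{e:bound}
\norm{x(t+1)}^2\le Ce^{-\gamma L(t)}\norm{x(0)}^2\quad\text{for all }t\in\N_0,
\qquad\text{where }L(t)=\sum_{s=0}^{t}\abs{\ln\lambda_{\sigma(s)}}.
\end{equation}
Consequently, the system \eqref{e:sys} is
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Lyapunov stable;
\item GAS, if $\sigma$ is not eventually marginal;
\item GAS with exponentially decaying solutions, if $\P_{MS}=\emptyset$.
\end{enumerate}
\end{theorem}

The restriction in (b) is absent from \cite{KC}, and Example~\ref{ex:counter} shows that it cannot be omitted. In fact no eventually marginal signal can be admitted on the basis of the Lyapunov data.

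\begin{prop}\label{p:sharp}
Let $\sigma$ be eventually marginal. Replace $A_j$ by the identity matrix for every $j\in\P_{MS}$. The new family has the same sets $\P_{AS},\P_{MS},\P_U$ and admits the same Lyapunov data, so $N$, $D$ and $\nu$ are unchanged. Under $\sigma$, none of its nonzero solutions tends to $0$.
\end{prop}

Thus, for fixed data and a signal satisfying \eqref{e:ratio}, GAS holds for every family with those data if and only if the signal is not eventually marginal.

\begin{remark}[Relation to the original proof]\label{r:compare}
The proof in \cite[\S6.2]{KC} works with holding intervals and uses the frequency hypothesis to discard the last, incomplete one. It then estimates the lower limit of the product $D\cdot(1-N/D)$, and treats uniformity in $x(0)$ separately. Two of these steps have gaps.
\begin{itemize}[label=$\circ$,leftmargin=*,nosep]
\item A positive frequency does not make the last holding interval $o(t)$. Consider a signal that switches exactly at the integers in $\bigcup_{n\ge0}[4^n,2\cdot4^n]$.
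\item The product is claimed to diverge although $D$ is only known to be positive. This is the step that fails in Example~\ref{ex:counter}.
\end{itemize}
Our proof needs none of these steps. It advances one instant at a time, and reads \eqref{e:ratio} as a comparison of $N-D$ with $N+D$. The difference controls the state, and the sum is at least $L-\ln b$. There is no case distinction, and no separate argument that $D$ diverges.
\end{remark}

\begin{remark}[Earlier ideas]\label{r:credit}
Chaining \eqref{e:lambda} and \eqref{e:mu} along a trajectory is the standard multiple Lyapunov function argument \cite{HespanhaMorse}, \cite[Chapter 3]{Liberzon}, and \cite{KC} also starts from it. Absorbing a finite initial segment of the signal into a constant is likewise standard; see, e.g., \cite[Lemma 3]{DellaRossaTanwani}. What we add is the comparison with $N+D$, together with the elementary observation that \eqref{e:mu}, chained at a fixed vector, bounds the accumulated transition weights from below.

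When $\P_{MS}=\emptyset$, inequality \eqref{e:key} below gives $\limsup_{t\to+\infty}(N(t)-D(t))/t<0$. This is the discrete-time form of the condition in \cite[Theorem 5]{KCunify}. Example~\ref{ex:slow} shows that it does not follow from \eqref{e:ratio} in general. We have not compared our argument with the full text of \cite{NayakKundu}, and claim no priority over it for the case $\P_{MS}=\emptyset$.
\end{remark}

Our $\kappa_j$ follows the verbal definition in \cite{KC}. The displayed formula there counts the whole of the current holding interval, while the count used there for walks omits the last vertex. The result holds under each of these readings.

\begin{fact}\label{f:conv}
Theorem~\ref{t:main} remains true if, in \eqref{e:ratio}, activations are counted over $0:t-1$. If $\sigma$ switches infinitely often, it also remains true if they are counted up to the end of the holding interval containing $t$.
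\end{fact}

We turn to the construction of signals. A \emph{circulation} is a map $f:E(\P)\to[0,+\infty[$ whose inflow and outflow agree at each vertex. Define $N(f)$ and $D(f)$ by substituting $\rho_{k\ell}=f_{k\ell}$ and $\kappa_j=\sum_\ell f_{j\ell}$ in \eqref{e:ND}. Call $f$ \emph{contractive} if $D(f)>0$ and $N(f)<D(f)$. A closed walk is identified with the circulation that counts its edges. Every feasible point of the linear program in \cite[Theorem 2(b)]{KC} is a contractive circulation.

\begin{theorem}\label{t:graph}
Let the family have Lyapunov data as in \S\ref{s:prelim}.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The periodic signal that repeats a contractive closed walk satisfies \eqref{e:ratio} and makes \eqref{e:sys} GAS.
\item From any contractive circulation one can extract at most $\#E(\P)$ cycles of $G$, at least one of which is contractive.
\end{enumerate}
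\end{theorem}

\begin{remark}
A cycle is a circuit, so Theorem~\ref{t:graph} supplies the circuit sought in \cite[Theorem 2]{KC}. Neither integrality of $f$ nor an Eulerian circuit algorithm is needed. Part (b) is an instance of classical flow decomposition \cite[\S3.5]{AMO}. The reduction of contractive closed walks to cycles is in \cite[Theorem 11]{KBC}.
\end{remark}

\section{Numerical Examples}\label{s:ex}

Take $d=1$ and $\P=\{1,2,3,4\}$, permit all transitions, and let
\[
A_1=\tfrac12,\qquad A_2=1,\qquad A_3=-1,\qquad A_4=2.
\]
Choose $P_i=1$, $\mu_{ij}=1$ and $\lambda_i=A_i^2$. Then $\P_{AS}=\{1\}$, $\P_{MS}=\{2,3\}$, $\P_U=\{4\}$, and
\[
N(t)=\kappa_4(t)\ln4,\qquad D(t)=\kappa_1(t)\ln4,\qquad \abs{x(t+1)}=2^{\kappa_4(t)-\kappa_1(t)}\abs{x(0)}.
\]

\begin{example}[The printed statement fails]\label{ex:counter}
Let $\sigma=(1,2,3,2,3,\dots)$. For all $t\ge1$ we have $\nu(t)=1$, $N(t)=0$ and $D(t)=\ln4$, under each of the counting conventions above. Both hypotheses of \cite[Theorem 1]{KC} hold. Yet $\abs{x(t)}=\abs{x(0)}/2$ for all $t\ge1$, so the system is not GAS.
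\end{example}

\begin{example}[Convergence need not be exponential]\label{ex:slow}
Let $\sigma(t)=1$ if $t$ is a perfect square. Otherwise let $\sigma(t)$ be $2$ or $3$ according as $t$ is even or odd. Then $N=0$, and Theorem~\ref{t:main}(b) gives GAS. Here $\abs{x(t+1)}=2^{-1-\lfloor\sqrt t\rfloor}\abs{x(0)}$ and $(N(t)-D(t))/t\to0$.
\end{example}

\begin{example}[The frequency may vanish]
For $n=1,2,\dots$ in turn, run subsystem $1$ for $2n$ steps and then subsystem $4$ for $n$ steps. Then $\nu(t)\to0$, while $N(t)/D(t)\le1/2$ for all $t$. The bound \eqref{e:bound} holds with $C=1$ and $\gamma=1/3$, with equality at the end of each visit to subsystem $4$.
\end{example}

\section{Conclusion}\label{s:concl}

The ratio condition bounds the state by a quantity that decays exponentially in the number of instants spent outside the marginally stable subsystems. This proves the criterion of \cite{KC}, with no frequency hypothesis, for all signals that are not eventually marginal. For the remaining signals the system is still Lyapunov stable, but convergence cannot be inferred from the Lyapunov data and requires further information on the matrices.

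\section{Proofs}\label{s:proofs}

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:graph}}\label{ss:thmproofs}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $M(t)=\sum_{s=1}^{t}\ln\mu_{\sigma(s-1)\sigma(s)}$. By the definitions,
\[
N(t)-D(t)=M(t)+\sum_{s=0}^{t}\ln\lambda_{\sigma(s)},\qquad N(t)+D(t)=M(t)+L(t).
\]
Apply \eqref{e:lambda} and \eqref{e:mu} alternately along the solution, and apply \eqref{e:mu} alone at a fixed vector $\xi\ne0$. Induction on $t$ gives
\[
V_{\sigma(t)}(x(t+1))\le e^{N(t)-D(t)}V_{\sigma(0)}(x(0)),\qquad V_{\sigma(t)}(\xi)\le e^{M(t)}V_{\sigma(0)}(\xi).
\]
By \eqref{e:sandwich}, these imply
\begin{equation}\label{e:two}
\norm{x(t+1)}^2\le b\,e^{N(t)-D(t)}\norm{x(0)}^2,\qquad M(t)\ge-\ln b.
\end{equation}
Choose $\gamma>0$ so small that the upper limit in \eqref{e:ratio} is less than $\frac{1-\gamma}{1+\gamma}$. Then $(1+\gamma)N-(1-\gamma)D$ is eventually negative, so it is bounded above on $\N_0$ by a constant $K$. That is,
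\begin{equation}\label{e:key}
N(t)-D(t)\le K-\gamma\bigl(N(t)+D(t)\bigr)\le K+\gamma\ln b-\gamma L(t).
\end{equation}
Substituting in \eqref{e:two} yields \eqref{e:bound} with $C=b^{1+\gamma}e^K$.

Since $L\ge0$, assertion (a) follows. Each instant spent outside $\P_{MS}$ adds at least $\min_{j\notin\P_{MS}}\abs{\ln\lambda_j}>0$ to $L$, which gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:graph}]
(a) Let the walk $W$ have length $p$. Along the periodic signal, $N(t)=\frac tpN(W)+O(1)$ and $D(t)=\frac tpD(W)+O(1)$. Hence $N(t)/D(t)\to N(W)/D(W)<1$. As $D(W)>0$, the signal visits $\P_{AS}$ in every period, and Theorem~\ref{t:main}(b) applies.

(b) Start on an edge where $f>0$, and follow such edges until a vertex repeats. This is possible because inflow equals outflow, and it produces a cycle. Subtract from $f$ the largest multiple of this cycle that keeps $f$ nonnegative. The remainder is a circulation with smaller support. Repeating, we obtain $f=\sum_ic_iW_i$, with $c_i>0$ and at most $\#E(\P)$ cycles $W_i$.

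By linearity, $N(W_i)<D(W_i)$ for some $i$. Chaining \eqref{e:mu} around $W_i$ at a fixed nonzero vector shows that the product of the $\mu_{k\ell}$ along $W_i$ is at least one. Therefore $0\le N(W_i)<D(W_i)$, and $W_i$ is contractive.
\end{proof}

\subsection{Proofs of Proposition \ref{p:sharp} and Fact \ref{f:conv}}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
The identity matrix is invertible and marginally stable, and it satisfies \eqref{e:lambda} with $\lambda_j=1$ for any $P_j$. Inequality \eqref{e:mu} does not involve the matrices $A_i$. So the data remain valid. Every solution of the new system is eventually constant, and by invertibility this constant is nonzero if $x(0)\ne0$.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:conv}]
The proof of Theorem~\ref{t:main} uses \eqref{e:ratio} only to bound $F=(1+\gamma)N-(1-\gamma)D$ from above for some $\gamma>0$. Let $\widetilde F$ be the same expression formed with the modified counts. As before, the modified hypothesis bounds $\widetilde F$ from above for some $\gamma>0$.

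Under the first convention $F-\widetilde F$ is bounded, and we are done. Under the second, $F=\widetilde F$ at the last instant of each holding interval, so $F$ is bounded above at those instants. The increment $F(t)-F(t-1)$ depends only on the pair $(\sigma(t-1),\sigma(t))$. Hence $F$ is also bounded above at the first instants of the holding intervals, and is affine on each such interval. It is therefore bounded above everywhere.
\end{proof}

\end{document}
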